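# Below the Critical Slope: Second-Best Approval Rules in Scored Reporting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent is scored on the accuracy of its report about a binary outcome, and the same report sets its chance of approval. Lovén and Tarkoma showed that a slope-capped approval rule can screen perfectly exactly when the cap reaches a critical slope. Under a convexity hypothesis, they bracketed the loss just below that slope between two cubics. We solve the constrained problem itself. For twice continuously differentiable generators of positive curvature that meet a monotonicity condition, including those of the Brier, log and power scores, we give an optimal rule and its exact loss at every cap, every prize and every positive continuous type density. Without a cap the monotonicity condition is vacuous, so the result also solves the saturated regime. We then drop that condition and find the leading term of the loss near the critical slope, for three times continuously differentiable generators with an interior reserve. If a chord of positive length attains the critical slope, the loss is quadratic in the shortfall. Otherwise, contact of order $k\ge1$ at the reserve gives the exponent $2+1/k$. The constants are exact, and the two cases cover every real-analytic generator in this class. The spherical score exhibits the exponents $3$, $5/2$ and $2$.

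## 1 Introduction

An overseer who lets an agent act on the strength of its stated confidence gives the agent a reason to overstate it. A proper scoring rule makes overstatement costly, and more so for a worse-placed agent. The overseer can use this difference to sort agents by setting a bar that only the good ones will pay to reach. Lovén and Tarkoma [7] showed that the sorting can be perfect if approval is allowed to rise quickly enough with the report.

An overseer may have less slope than that, for instance because similar reports must be treated similarly. Approval may also be so valuable that no report is costly enough to serve as the bar. Errors are then unavoidable. This paper determines which errors the overseer should make and what they cost.

### 1.1 The Primitive and the Slope Budget

An agent with success probability $p$ reports $r$ and is approved with probability $q(r)$. In units of the value of approval, its payoff is $q(r)-D(p,r)$, where $D$ is the expected score it forfeits. The principal would like to approve exactly the types above a break-even probability $\theta$. Its rule must be $\Lambda$-Lipschitz, and $\delta_\Lambda$ denotes the least welfare loss under that budget.

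The *reserve* $r_0>\theta$ solves $D(\theta,r_0)=1$. When $r_0<1$, Theorem 4.8 of [7] says that $\delta_\Lambda=0$ if and only if $\Lambda\ge\Lambda_c$, where the *critical slope* $\Lambda_c$ is the supremum of the slopes of the chords of $D(\theta,\cdot)$ that end at $r_0$. Proposition 4.11 there gives $\delta_\Lambda\asymp(\Lambda_c-\Lambda)^3$ as $\Lambda\uparrow\Lambda_c$, provided $D(\theta,\cdot)$ is convex above $\theta$ with positive second derivative at $r_0$. Its two constants differ, by a factor of four for the Brier score with uniform types.

### 1.2 Contributions

Throughout, the score has a $C^2$ generator of positive curvature and types have a positive continuous density.

**The second best is explicit at every budget.** Under a monotonicity condition (R), which the Brier, log and power scores always satisfy, Theorem 3.2 gives $\delta_\Lambda$ and a rule attaining it. The slope of the rule at each report solves a one-variable problem, and a single multiplier links these problems. No hazard-rate condition is needed. Whenever the loss is positive, every optimal rule gives some types below $\theta$ a chance of approval.

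**The saturated regime is a special case.** Condition (R) is automatic when $\Lambda=\infty$. Corollary 3.3 therefore gives an optimal rule when no reserve exists. It shows that the reduced-intensity rule of [7, Proposition 4.15] is strictly suboptimal once types below $\theta$ may be approved.

**The steepest chord determines the rate.** For $C^3$ generators with $r_0<1$, we find the leading term of $\delta_\Lambda$ without assuming (R). It is quadratic if a chord of positive length has slope $\Lambda_c$ (Theorem 4.1). If none does, and the marginal cost of pretending approaches $\Lambda_c$ at the reserve to order $k\ge1$, the exponent is $2+1/k$ (Theorem 4.2). The case $k=1$ shows that the upper constant of [7] is the true one.

These results answer three questions from [7, Section 6.5]: the constant in the cubic law, the exponent when the critical slope exceeds the slope at the reserve, and the optimality of the reduced-intensity rule.

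### 1.3 Related Work

**Scored reports that trigger decisions.** The payoff structure is Boutilier's [1]. The oversight game, the reserve, the critical slope and the truncated-line rule come from [7]. So do two proof ideas used below: a slope cap creates a barrier that a type will not cross, and each type's payoff bounds the whole rule from above. Lovén et al. [6] study the saturated regime. As recorded in [7], they observe that randomization helps and ask for the optimum under a general type distribution.

**Costly falsification.** Perez-Richet and Skreta [8] find that optimal tests approve noncompliant states with positive probability, so the value of deliberate false approvals is known. The closest result to Theorem 3.2 is their later solution for quadratic costs under a monotone hazard rate [9, Proposition 4]. That setting corresponds to the Brier score without a slope cap. We add the cap, allow other Bregman costs and remove the hazard-rate assumption.

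**Strategic classification.** Braverman and Garg [2] study the value of randomized classifiers against manipulation. Zuo and Khalili [13] obtain individual fairness by constraining the distribution of a random threshold, which is one source of a slope budget.

**Nonlinear pricing.** Our method adapts the demand-profile approach of Goldman, Leland and Sibley [4] and Wilson [12], in which each increment of a good is priced separately. The monotonicity of the resulting choices follows from an exchange argument in the style of Topkis [11]. The envelope facts we use are standard [5].

## 2 Model

### 2.1 The Game

**Definition 2.1 (Slope-constrained oversight, after [7]).** Types $p$ and reports $r$ lie in $[0,1]$. A score with generator $G$ and curvature $\kappa=G''$ charges
$$D(p,r)=G(p)-G(r)-G'(r)(p-r)=\int_p^r\kappa(t)(t-p)\,dt,$$
extended to $r\in\{0,1\}$ by limits, which may be infinite. The principal commits to $q:[0,1]\to[0,1]$, and the agent chooses a global maximizer $r(p)$ of $q(r)-D(p,r)$. Write $U(p)$ for the maximum and $\tau(p)=q(r(p))$. With type density $f$, stake $A>0$ and $w(p)=A(p-\theta)f(p)$, the loss against the first best is
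$$\mathcal E(q)=\int_0^\theta|w|\,\tau\,dp+\int_\theta^1w\,(1-\tau)\,dp .$$
For $0<\Lambda<\infty$, $\mathcal L_\Lambda$ is the class of $\Lambda$-Lipschitz rules. The class $\mathcal L_\infty$ contains every rule under which all types have a best response. Put $\delta_\Lambda=\inf_{q\in\mathcal L_\Lambda}\mathcal E(q)$.

Our $G$ is the generator of [7] multiplied by the ratio $\beta/\gamma$ of the accuracy weight to the prize, and our $\theta$ is their $p_{\min}$. We do not require rules to be monotone. Every rule we construct is non-decreasing, so the results also hold for the monotone class used in [7].

**Standing hypothesis (H).** The generator $G$ is continuous on $[0,1]$ and $C^2$ on $(0,1)$ with $\kappa>0$. The density $f$ is continuous and positive on $[0,1]$, and $0<\theta<1$.

We use four functions:
$$C(r)=D(\theta,r),\qquad s(r)=C'(r)=\kappa(r)(r-\theta),\qquad g(r)=G'(r)-G'(\theta),\qquad L(p)=\int_\theta^pw .$$
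The number $L(p)\ge0$ is the loss from approving exactly the types above $p$. It strictly decreases on $[0,\theta]$ and strictly increases on $[\theta,1]$. When $C(1)\ge1$, the reserve $r_0\in(\theta,1]$ solves $C(r_0)=1$, and $m=r_0-\theta$.

**Running example.** As in [7], take the Brier score, $D(p,r)=(r-p)^2/m^2$, with $\theta=0.4$, $m=0.3$, uniform types and $A=1$. Here $\Lambda_c=2/m$.

### 2.2 Best Responses

**Lemma 2.2 (Envelope facts).** *Let $q\in\mathcal L_\infty$. On $(0,1)$, every selection $r(\cdot)$ of best responses is non-decreasing, the best response is unique outside a countable set, and $U$ is locally Lipschitz with $U'(p)=G'(r(p))-G'(p)$ almost everywhere. Moreover,*
$$0\le q(p)\le U(p)\le U(p)+D(p,r(p))=\tau(p)\le1 .$$

In particular, tie-breaking does not affect welfare. All proofs are in Appendix A.

## 3 The Second-Best Design Problem

### 3.1 Approval Rules as Lotteries over Cutoffs

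Suppose that $q'(t)=\kappa(t)(t-P(t))$. At the report $t$, exactly the types above $P(t)$ gain from claiming slightly more. The increment of approval offered at $t$ therefore acts as a cutoff at $P(t)$.

**Lemma 3.1 (Cutoff accounting).** *Let $P:(0,1)\to[0,1]$ be non-decreasing with $P(t)\le t$. Suppose $q(r)=q(0)+\int_0^r\kappa(t)(t-P(t))\,dt$ takes values in $[0,1]$. Then*
$$\mathcal E(q)=q(0)L(0)+(1-q(1))L(1)+\int_0^1L(P(t))\,q'(t)\,dt .$$

For such a rule the slope budget says that $P(t)\ge b(t)$, where
$$b(t)=\big(t-\Lambda/\kappa(t)\big)_+\qquad(b\equiv0\text{ if }\Lambda=\infty).$$

**Condition (R).** The function $b$ is non-decreasing on $(0,1)$.

Condition (R) always holds for $\Lambda=\infty$. Since $b(t)=t\,(1-\Lambda/(t\kappa(t)))_+$, it holds for every $\Lambda$ if $t\kappa(t)$ is non-decreasing. This covers the Brier score, the log score, the power generators $p^n$ with real $n>1$, and their positive combinations, at every prize.

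### 3.2 The Optimal Rule

For $\lambda\ge0$ define
$$M(t,\lambda)=\max_{b(t)\le p\le t}\,(t-p)\big(\lambda-L(p)\big),\qquad \Phi(\lambda)=\int_0^1\kappa(t)M(t,\lambda)\,dt\in[0,\infty],\tag{3.1}$$
and put $\bar\lambda=\min\{L(0),L(1)\}$.

**Theorem 3.2 (Exact second best).** *Assume (H), and let $\Lambda\in(0,\infty]$ satisfy (R).*

*(i) (Value.) A non-decreasing rule attains $\delta_\Lambda$, and*
$$\delta_\Lambda=\max_{0\le\lambda\le\bar\lambda}\ \big[\lambda-\Phi(\lambda)\big].\tag{3.2}$$

*(ii) (Rule.) Suppose $\delta_\Lambda>0$, and let $\lambda^*$ attain (3.2). There is a non-decreasing selection $P(t)$ of maximizers in (3.1) at $\lambda^*$ such that*
$$\mu:=\int_0^1\kappa(t)(t-P(t))\,dt\le1,\qquad\text{with }\mu=1\text{ if }\lambda^*<\bar\lambda .$$
*For any such selection, an optimal rule is*
$$q^*(r)=q^*(0)+\int_0^r\kappa(t)(t-P(t))\,dt,\qquad q^*(0)=\begin{cases}1-\mu,&L(0)\le L(1),\\0,&L(0)>L(1).\end{cases}$$

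*(iii) (False approvals are necessary.) Suppose $\delta_\Lambda>0$. Every $q\in\mathcal L_\Lambda$ that rejects almost all types below $\theta$ satisfies*
$$\mathcal E(q)\ge\delta_\Lambda+\int_0^\theta\kappa(t)M(t,\lambda^*)\,dt>\delta_\Lambda .$$

No condition on the size of the prize is imposed.

*Intuition.* The principal has one unit of approval probability to spread over cutoffs, and $\lambda$ is the shadow cost of placing it. Choosing the cutoff $p$ at the report $t$ places an amount proportional to $t-p$ and saves $\lambda-L(p)$ on each unit. Lowering the cutoff slightly below $\theta$ raises the amount to first order and costs only to second order. This is why some false approvals always pay.

### 3.3 The Saturated Regime

When $C(1)<1$ there is no reserve. Proposition 4.15 of [7] shows that $q_{\rm sat}=C(1)\mathbf 1\{r=1\}$ is then best among the rules that reject almost all types below $\theta$.

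**Corollary 3.3 (The unconstrained optimum).** *Assume (H), $C(1)<1$ and $\Lambda=\infty$. Then $\delta_\infty>0$, the rule $q^*$ is optimal among all rules, and $q_{\rm sat}$ is strictly worse. Under $q^*$ every type $p\ge\theta$ reports $1$. If the mean type is at least $\theta$, all these types are approved with certainty.*

Since $b\equiv0$ here, the score affects the cutoffs $P(t)$ only through the number $\lambda^*$.

**Example 3.4 (Brier score, uniform types).** In the running example let $\Lambda=(1-\zeta)\Lambda_c$ with $0<\zeta<1$, and put $d=(1-\zeta)m$. Let $\sigma>0$ solve
$$m^2=d(2\sigma+d+\eta)+\sigma^2\ln(\sigma/\eta),\qquad\text{where }\eta=\sqrt{d^2+\sigma^2}-d .\tag{3.3}$$
As long as $\sigma\le\theta$ and $\theta+\sigma+d\le1$, the optimal rule rises from $0$ to $1$ with slope
$$(q^*)'(\theta+u)=\frac2{m^2}\min\Big\{d,\ \frac{2u+\sqrt{u^2+3\sigma^2}}3\Big\},\qquad-\sigma<u<\sigma+d,$$
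and
$$m^2\delta_\Lambda=\frac{d(\sigma^3+\eta^3)}3+\frac{\sigma^4}4\ln\frac\sigma\eta+\frac{d\eta(\sigma^2-3\eta^2)}8 .\tag{3.4}$$
At $\Lambda=0.6\Lambda_c$ this gives $\sigma\approx0.1054$ and $\delta_\Lambda\approx1.31\times10^{-3}$. The rule used for the upper bound in [7] loses about $2.73\times10^{-3}$ at the same budget. As $\zeta\downarrow0$,
$$\delta_\Lambda=m^2\Big[\tfrac13\zeta^3-\tfrac14\zeta^4\ln(1/\zeta)+O(\zeta^4)\Big].$$

## 4 The Loss Near the Critical Slope

This section does not use (R). It assumes instead:

**Hypothesis (S3).** (H) holds, $G\in C^3((0,1))$ and $C(1)>1$.

Write
$$\Lambda_c=\sup_{\theta\le a<r_0}\frac{1-C(a)}{r_0-a},\qquad\varepsilon=\Lambda_c-\Lambda,\qquad\zeta=\varepsilon/\Lambda_c,$$
and let $s_0,g_0,\kappa_0$ be the values of $s,g,\kappa$ at $r_0$. An *anchor* is a point $a\in[\theta,r_0)$ that attains the supremum, and $\mathcal A$ is the set of anchors. Always $\Lambda_c\ge s_0$, and an anchor exists whenever $\Lambda_c>s_0$.

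Both laws below are achieved by the truncated line of [7], with its upper corner possibly moved:
$$q_h(r)=\operatorname{med}\{0,\ 1-\Lambda(r_0+\varepsilon h-r),\ 1\},\qquad h\ge0 .$$

### 4.1 An Anchor Makes the Loss Quadratic

Suppose $\mathcal A\ne\emptyset$, and put $h_0=\max_{a\in\mathcal A}(r_0-a)/\Lambda_c$. For $h\ge h_0$ and $x\in\mathbb R$ define
$$v_h(x)=\max\Big\{0,\ \ \sup_{a\in\mathcal A}\big[xg(a)+r_0-a-\Lambda_ch\big],\ \ xg_0-s_0h\Big\}.$$
This convex function vanishes for $x\le0$ and has slopes in $[0,g_0]$. Set
$$r_h(x)=g^{-1}(v_h'(x)),\qquad I(h)=\int_0^\infty x\,\big(1-C(r_h(x))\big)\,dx,\qquad K=\inf_{h\ge h_0}I(h).$$

**Theorem 4.1 (Quadratic law).** *Assume (S3) and $\mathcal A\neq\emptyset$. Then $0<K<\infty$ and, as $\Lambda\uparrow\Lambda_c$,*
$$\delta_\Lambda\sim A f(\theta)\,K\,(\Lambda_c-\Lambda)^2 .$$
*For each $h\ge h_0$, $\mathcal E(q_h)\sim Af(\theta)I(h)\varepsilon^2$. If $a$ is the only anchor, put $\alpha=C(a)$, $j_0=(\Lambda_c-s_0)g(a)$ and $j_1=\Lambda_c(g_0-g(a))$. Then*
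$$K=\frac{s_0^2(r_0-a)^2}{2Z},\qquad Z=\begin{cases}\dfrac{j_0^2}\alpha+\dfrac{j_1^2}{1-\alpha}&\text{if }\dfrac{j_0}\alpha\le\dfrac{j_1}{1-\alpha},\\[2mm](j_0+j_1)^2&\text{otherwise.}\end{cases}$$

The theorem allows any number of anchors and includes the borderline case $\Lambda_c=s_0$.

*Intuition.* Types within order $\varepsilon$ above $\theta$ stop at an anchor or do not inflate at all. Each loses a fixed amount of approval. The width of this band and its welfare weight supply one power of $\varepsilon$ each.

### 4.2 Without an Anchor, the Order of Contact Sets the Rate

**Theorem 4.2 (Tangent law).** *Assume (S3) and $\mathcal A=\emptyset$. Suppose that $\Lambda_c-s(r_0-y)\sim c\,y^k$ as $y\downarrow0$, for some $c>0$ and real $k\ge1$. Then, as $\Lambda\uparrow\Lambda_c$,*
$$\delta_\Lambda\sim\mathcal E(q_0)\sim Af(\theta)\,m^2\Lambda_c\Big(\frac{\Lambda_c}c\Big)^{1/k}\frac{k^2}{(k+1)(2k+1)}\ \zeta^{2+1/k}.$$
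*In particular, if $\mathcal A=\emptyset$ and $s'(r_0)>0$, then*
$$\delta_\Lambda\sim\frac{Af(\theta)\,m^2\Lambda_c^2}{6\,s'(r_0)}\,\zeta^3 .$$

The last case contains every instance of [7, Proposition 4.11].

*Intuition.* The affected types now stop within order $\varepsilon^{1/k}$ of the reserve, which supplies the extra power. The principal could help them by raising the whole rule, but that leaves a rent to the marginal type. The next lemma shows that this rent is too expensive to change the leading term. It is the step that closes the gap between the two constants of [7].

**Lemma 4.3 (The cost of rent).** *Assume (H) and $C(1)>1$. There is a constant $B$ such that, for all sufficiently small $\lambda>0$ and every $q\in\mathcal L_\infty$,*
$$\mathcal E(q)\ge\lambda\,U(\theta)-B\lambda^2\ln(1/\lambda).$$

Suppose $G$ is real-analytic on $(0,1)$ and has no anchor. Then $\Lambda_c-s(r_0-y)$ has a zero of finite order at $y=0$. Its leading coefficient is positive, because every chord has slope below $\Lambda_c$. Theorems 4.1 and 4.2 thus cover every analytic generator satisfying (S3), and the exponent is either $2$ or $2+1/k$ for a positive integer $k$.

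**Example 4.4 (The spherical score).** Let $G$ be a positive multiple of $\sqrt{p^2+(1-p)^2}$, and let $\theta=1/2$. Then $s(\theta+u)$ is proportional to $u(\frac12+2u^2)^{-3/2}$, whose derivative is $(\frac12-4u^2)(\frac12+2u^2)^{-5/2}$. Varying the prize moves $m$ over $(0,\frac12)$.

- For $m<1/\sqrt8$ there is no anchor and $k=1$, so the exponent is $3$.
- For $m=1/\sqrt8$ there is no anchor and $k=2$, so the exponent is $5/2$.
- For $m>1/\sqrt8$ we have $s'(r_0)<0$, hence $\Lambda_c>s_0$, so the exponent is $2$.

The case $\Lambda_c>s_0$, illustrated in [7] with a constructed generator, thus occurs for a standard score.

## 5 Discussion

### 5.1 What the Designer Needs to Know

Near the critical slope, the optimal leading term in Theorems 4.1 and 4.2 can be reached without knowing the type distribution, since neither $q_h$ nor $I(h)$ involves $f$. The exact optimum does use the distribution, through $L$. In Example 3.4 it more than halves the loss of the rule from [7] at a shortfall of forty percent.

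### 5.2 Open Questions

When (R) fails at a finite budget, our results are asymptotic only. Agents may then jump over intervals of reports, and we do not have an exact optimum. Section 4 also leaves out non-analytic generators that have no anchor and whose contact at the reserve follows no power law. All our results concern scalar types and binary outcomes.

## 6 Conclusion

Under condition (R), slope-constrained oversight reduces to choosing one cutoff per report and one multiplier. This gives the exact second best, including in the saturated regime. Near the critical slope, and under (S3), an anchor makes the loss quadratic, while contact of order $k$ without an anchor gives the exponent $2+1/k$. In both cases a truncated line is optimal to leading order.

## Notation Summary

| Symbol | Meaning |
|---|---|
| $\theta,\ r_0,\ m$ | Break-even type, reserve, and $r_0-\theta$ |
| $\kappa,\ D$ | Curvature of the generator and cost of misreporting |
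| $C,\ s,\ g$ | $D(\theta,\cdot)$, its derivative, and $G'-G'(\theta)$ |
| $r(p),\ U,\ \tau$ | Report, payoff and approval probability of a type |
| $w,\ L$ | Welfare weight and loss of a cutoff |
| $\mathcal E,\ \delta_\Lambda$ | Loss of a rule and least loss at budget $\Lambda$ |
| $b,\ P,\ \lambda$ | Lowest permitted cutoff, chosen cutoff, multiplier |
| $\varepsilon,\ \zeta,\ \mathcal A$ | Absolute shortfall, relative shortfall, anchors |

## Appendix A Proofs

### A.1 Lemma 2.2

The function $U+G$ is the maximum of the affine functions $p\mapsto q(r)+G(r)+G'(r)(p-r)$, taken over the reports at which $G'$ is finite. It is therefore convex on $(0,1)$, and $G'(r(p))$ is a subgradient at $p$. Since $G'$ is strictly increasing, the first three claims follow. The displayed chain follows from $D\ge0$, $0\le q\le1$ and the option of reporting truthfully. ∎

We record one consequence. For $[p_1,p_2]\subset(0,1)$, the reports of these types lie between $r(p_1)$ and $r(p_2)$, and $D(p_i,r(p_i))\le1$. They are therefore confined to a compact interval, independent of $q$, on which $G'$ is finite and continuous.

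### A.2 Lemma 3.1 and an identity for arbitrary rules

*Proof of Lemma 3.1.* The payoff of type $p$ has derivative $\kappa(r)(p-P(r))$ at almost every $r$. For all but countably many $p$, the set $\{P=p\}$ has at most one point. For those types $r(p)=\sup\{t:P(t)<p\}$, so
$$\tau(p)=q(0)+\int_0^1\mathbf 1\{P(t)<p\}\,q'(t)\,dt .$$
Substitute this into $\mathcal E(q)=L(1)-\int_0^1w\tau$, apply Fubini's theorem, and use $\int_z^1w=L(1)-L(z)$. ∎

**Lemma A.1.** *Let $q\in\mathcal L_\infty$, $[p_1,p_2]\subset(0,1)$ and $\lambda\in\mathbb R$. Put $\phi=\lambda-L$, $\pi(t,p)=(t-p)\phi(p)$, $\bar t=\operatorname{med}\{p_1,t,p_2\}$ and*
$$T(t)=\inf\big(\{p\in[p_1,p_2]:r(p)>t\}\cup\{p_2\}\big).$$
*Then*
$$\int_{p_1}^{p_2}w\tau=\phi(p_1)U(p_1)-\phi(p_2)U(p_2)+\int_0^1\kappa(t)\big[\pi(t,T(t))-\pi(t,\bar t)\big]dt .$$

*Proof.* Write $\tau=U+D(p,r(p))$ and integrate $wU=-\phi'U$ by parts. This gives the two boundary terms plus the integral over $[p_1,p_2]$ of
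$$w(p)D(p,r(p))+\phi(p)U'(p)=\int_p^{r(p)}\kappa(t)\big[w(p)(t-p)+\phi(p)\big]dt .$$
The bracket is $-\partial_p\pi(t,p)$, so the right side equals
$$-\int_0^1\kappa(t)\big(\mathbf 1\{r(p)>t\}-\mathbf 1\{p>t\}\big)\,\partial_p\pi(t,p)\,dt .$$
By A.1 the relevant $t$ lie in an interval on which $\kappa$ is integrable, and $\partial_p\pi$ is bounded. We may therefore integrate in $p$ first. By monotonicity of $r(\cdot)$, the two indicators select $[T(t),p_2]$ and $[\bar t,p_2]$ up to endpoints, which gives the formula. ∎

### A.3 Theorem 3.2

*Assume* (H) and (R). *Prove* a lower bound for every rule, then construct a rule that meets it.

*Step 1 (lower bound).* Let $q\in\mathcal L_\Lambda$ and $0<\lambda<\bar\lambda$. Let $p_-<\theta<p_+$ be the two solutions of $L=\lambda$. Discarding the errors outside $[p_-,p_+]$ gives $\mathcal E(q)\ge\lambda-\int_{p_-}^{p_+}w\tau$. Apply Lemma A.1 on this interval. Both $\phi(p_\pm)$ and $\pi(t,\bar t)$ vanish, so
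$$\mathcal E(q)\ge\lambda-\int_0^1\kappa(t)\,\pi(t,T(t))\,dt .\tag{A.1}$$

If $p<b(t)$, then (R) gives $\kappa(t')(t'-p)>\Lambda$ for all $t'\in[t,1)$. The payoff of type $p$ is then strictly decreasing on $[t,1]$, so $r(p)\le t$. Hence either $T(t)=p_+$ or $T(t)\ge b(t)$.

If $T(t)=p_+$ or $T(t)>t$, then $\pi(t,T(t))\le0\le M(t,\lambda)$. Otherwise $T(t)$ is feasible in (3.1). Thus $\mathcal E(q)\ge\lambda-\Phi(\lambda)$. This extends to $\lambda=\bar\lambda$ by monotone convergence, and to $\lambda=0$ because $\Phi(0)=0$.

*Step 2 (zero loss).* Let $\rho=\sup\{t:b(t)\le\theta\}\ge\theta$, and suppose $C(\rho)\ge1$. Take $P=\theta$ on $(\theta,r_0)$ and $P(t)=t$ elsewhere, with $q(0)=0$. This is the Bregman ramp of [7]. It lies in $\mathcal L_\Lambda$ because $P\ge b$, and it has zero loss by Lemma 3.1. With Step 1, both sides of (3.2) are zero. From now on assume $C(\rho)<1$.

*Step 3 (the multiplier).* The function $\kappa(t)(t-b(t))$ is integrable. For finite $\Lambda$ it is at most $\Lambda$. For $\Lambda=\infty$ we have $\rho=1$, so $C(1)<1$ and the integral is $D(0,1)<\infty$.

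Let $P^-(t)\le P^+(t)$ be the least and greatest maximizers in (3.1) at a given $\lambda$. The function $M(t,\cdot)$ is the maximum of a compact family of affine functions with slopes in $[0,t-b(t)]$. By Danskin's theorem [3], its right and left derivatives are the largest and smallest active slopes, namely $t-P^-(t)$ and $t-P^+(t)$. So $\Phi$ is finite and convex, and dominated convergence gives
$$\Phi'_+(\lambda)=\int_0^1\kappa\,(t-P^-)\,dt,\qquad\Phi'_-(\lambda)=\int_0^1\kappa\,(t-P^+)\,dt ,$$
the second for $\lambda>0$.

At $\lambda=0$ the maximizers are $t$ and, when feasible, $\theta$. Hence $\Phi'_+(0)=C(\rho)<1$. The maximum in (3.2) is therefore positive, so $\lambda^*>0$ and, by Step 1, $\delta_\Lambda>0$. Optimality gives $\Phi'_-(\lambda^*)\le1$. If $\lambda^*<\bar\lambda$, it also gives $\Phi'_+(\lambda^*)\ge1$.

*Step 4 (monotone cutoffs).* Fix $\lambda=\lambda^*$ and $\phi=\lambda^*-L$. Suppose $t<t'$ have respective maximizers $p>p'$. By (R), $b(t)\le b(t')\le p'<p\le t<t'$, so both points are feasible at both reports. Adding the two optimality inequalities gives $\phi(p')\ge\phi(p)$. Also $\phi(p')\ge0$, because $M(t',\lambda^*)\ge0$.

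If $\phi(p')>0$, then $(t-p')\phi(p')>(t-p)\phi(p')\ge(t-p)\phi(p)$, which contradicts optimality at $t$. So $\phi(p')=0$, and both maxima are zero. Then $p'$ is also a maximizer at $t$, and $t'$ is a maximizer at $t'$. Hence $p\ne P^-(t)$ and $p'\neq P^+(t')$. This shows that $P^-$ and $P^+$ are both non-decreasing.

For $z\in[0,1]$ let $P=P^-$ below $z$ and $P=P^+$ from $z$ on. This selection is non-decreasing, and its mass $\mu$ moves continuously from $\Phi'_-(\lambda^*)$ to $\Phi'_+(\lambda^*)$ as $z$ increases. By Step 3, some $z$ meets the requirements of (ii).

*Step 5 (attainment).* For any selection as in (ii), $q^*$ is non-decreasing and takes values in $[0,1]$. It lies in $\mathcal L_\Lambda$ because $P\ge b$. The boundary terms of Lemma 3.1 sum to $(1-\mu)\bar\lambda=(1-\mu)\lambda^*$. Therefore
$$\mathcal E(q^*)=(1-\mu)\lambda^*+\int_0^1\kappa\,(t-P)L(P)\,dt=\lambda^*-\Phi(\lambda^*).$$
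With Step 1 this proves (i) and (ii).

*Step 6 (false approvals).* If $\tau=0$ almost everywhere below $\theta$, those types report truthfully by Lemma 2.2. In (A.1) we then have $T(t)=\max\{t,p_-\}$ for $t<\theta$, so the integrand vanishes there. Taking $\lambda=\lambda^*$, as a limit if $\lambda^*=\bar\lambda$, gives
$$\mathcal E(q)\ge\lambda^*-\int_\theta^1\kappa(t)M(t,\lambda^*)\,dt ,$$
which is the first inequality in (iii). For $t$ just below $\theta$ we have $b(t)<t$ and $L(t)<\lambda^*$, so $M(t,\lambda^*)>0$. This gives the second. ∎

### A.4 Corollary 3.3 and Example 3.4

*Proof of Corollary 3.3.* Here $\rho=1$ and $C(\rho)<1$, so $\delta_\infty>0$ by Step 3 above. The rule $q_{\rm sat}$ rejects every $p<\theta$, since $D(p,1)>C(1)$. It is therefore strictly suboptimal by Theorem 3.2(iii).

For $t\ge\theta$, the objective in (3.1) on $[\theta,t]$ is at most its value at $\theta$, where its derivative is $-\lambda^*<0$. Hence $P(t)<\theta$ for every $t$, and the payoff of a type $p\ge\theta$ strictly increases in the report. Finally, $L(1)-L(0)=A(\mathbb E[p]-\theta)$, and $q^*(1)=1$ when this is non-negative. ∎

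*Computation for Example 3.4.* Put $\lambda=\sigma^2/2$, $u=t-\theta$ and $x=p-\theta$. The objective in (3.1) is $(u-x)(\sigma^2-x^2)/2$, and the budget reads $u-x\le d$. The maximum is positive exactly when $-\sigma<u<\sigma+d$. On $-\sigma<x<\min\{u,\sigma\}$ the objective is log-concave, with its peak at $x=(u-\sqrt{u^2+3\sigma^2})/3$. This gives the stated slope.

Where the budget binds, $t-P=d$ and $P-\theta$ runs over $[-\eta,\sigma]$. Elsewhere use $y=\theta-P\in[\eta,\sigma]$ as the variable, so that
$$t-P=\frac{\sigma^2-y^2}{2y},\qquad|dt|=\frac{3y^2+\sigma^2}{2y^2}\,dy .$$
Integration shows that (3.3) is the equation $\mu=1$. Thus $1\in\partial\Phi(\lambda)$, and $\lambda$ attains (3.2). Lemma 3.1 then gives (3.4). As $\zeta\downarrow0$, (3.3) gives $\sigma=m\zeta-\frac m2\zeta^2\ln(1/\zeta)+O(\zeta^2)$ and $\eta=O(\zeta^2)$. Substitution in (3.4) gives the expansion.

### A.5 Preliminaries for Section 4

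*The chord gap.* Put $N(r)=C(r)-1+\Lambda_c(r_0-r)$. On $[\theta,r_0]$ it is non-negative, with zero set $\mathcal A\cup\{r_0\}$. Since $N'(\theta)=-\Lambda_c<0$, we must have $N(\theta)>0$. Hence $r_0-1/\Lambda_c>\theta$, and the anchors are bounded away from $\theta$.

*Convexity.* As a function of $g$, the cost $C$ is convex, with derivative $r-\theta$. In particular,
$$1-C(r)\ge1-g(r)/g_0\qquad\text{on }[\theta,r_0].\tag{A.2}$$

*Rescaled types.* For $p=\theta+\varepsilon x$ we have $D(p,r)=C(r)-\varepsilon xg(r)+D(p,\theta)$. Given a rule, define
$$V(x)=\big[U(p)+D(p,\theta)-U(\theta)\big]/\varepsilon .$$
This function is convex, with $V(0)=0$ and subgradient $g(r(p))$ at $x$. Optimality for type $p$ reads
$$q(r)\le U(\theta)+C(r)-\varepsilon\big[xg(r)-V(x)\big],\quad\text{with equality at }r=r(p).\tag{A.3}$$
If $e(x)$ is the error probability of type $\theta+\varepsilon x$, then
$$\mathcal E(q)=A\varepsilon^2\int|x|\,f(\theta+\varepsilon x)\,e(x)\,dx .\tag{A.4}$$

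*Truncated lines.* Fix $h\ge0$, and put $R=r_0+\varepsilon h$ and $J=[R-1/\Lambda,R]$. For small $\varepsilon$, $J$ lies in a fixed compact subinterval of $(\theta,1)$. On that interval $g\ge\underline g>0$ and $\kappa\ge\underline\kappa>0$. Under $q_h$, the payoff at $r\in J$ is
$$-N(r)+\varepsilon\big[r_0-r-\Lambda h+xg(r)\big]-D(p,\theta).\tag{A.5}$$
A type lying below $J$ either reports in $J$, or reports truthfully and gets zero.

We claim there is a constant $\bar x$ such that, for small $\varepsilon$,
$$\tau(p)=1\text{ under }q_h\text{ for all }p\ge\theta+\varepsilon\bar x.\tag{A.6}$$
Chords of $C$ ending at $r_0$ have slope at most $\Lambda_c$, and $s\le\Lambda_c+B_1\varepsilon$ on $[r_0,R]$ for some constant $B_1$. So for $p=\theta+\varepsilon\bar x$ and $r\in J\setminus\{R\}$,
$$D(p,R)-D(p,r)\le\big(\Lambda_c+B_1\varepsilon-\varepsilon\bar x\underline\kappa\big)(R-r)<\Lambda(R-r)$$
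once $\bar x\underline\kappa>B_1+1$. The payoff at $R$ is $\varepsilon(\bar xg_0-s_0h+o(1))$, which is positive for large $\bar x$. This type therefore reports $R$, and (A.6) follows from monotonicity.

### A.6 Theorem 4.1

*Assume* (S3) and $\mathcal A\ne\emptyset$. *Prove* that $q_h$ has limiting rescaled payoff $v_h$, and that every limit of rules does no better than some $v_h$.

*Step 1 ($0<K<\infty$).* For every anchor, $g_0-g(a)\ge(r_0-a)\min_{[\theta,r_0]}\kappa$. Together with $\Lambda_c\ge s_0$, this gives $v_h(x)=xg_0-s_0h$ for large $x$. Hence $I(h)<\infty$ and $\int_0^\infty(g_0-v_h')=s_0h$.

By (A.2), the function $1-C(r_h)$, which takes values in $[0,1]$, has integral at least $s_0h/g_0$. Its first moment therefore satisfies $I(h)\ge\frac12(s_0h/g_0)^2\ge\frac12(s_0h_0/g_0)^2>0$.

*Step 2 (upper bound).* Fix $h\ge h_0$ and $x$, and divide (A.5) by $\varepsilon$. The last term tends to zero. For small $\varepsilon$ every anchor lies in $J$, because $r_0-a=(1-C(a))/\Lambda_c$ is bounded below $1/\Lambda_c$.

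Over $J\cap[0,r_0]$ the maximum converges to the maximum of $r_0-r-\Lambda_ch+xg(r)$ on the zero set of $N$. At $r=r_0+\varepsilon y$ with $0\le y\le h$, the expression converges uniformly to $(\Lambda_c-s_0)y-\Lambda_ch+xg_0$, which is largest at $y=h$. So the maximum over $J$ converges to
$$\max\Big\{\sup_{a\in\mathcal A}\big[xg(a)+r_0-a-\Lambda_ch\big],\ xg_0-s_0h\Big\}.$$
At $x=-1$ this is negative, so for small $\varepsilon$ all types below $\theta-\varepsilon$ are rejected. With (A.6), errors are confined to $x\in[-1,\bar x]$.

Including the truthful report gives $U(\theta+\varepsilon x)/\varepsilon\to v_h(x)$, and hence $V\to v_h$ pointwise. Subgradients of convergent convex functions converge wherever the limit is differentiable [10, Theorem 24.5]. For almost every $x$, therefore, the report tends to $r_h(x)$, and $\tau\to C(r_h(x))$ by (A.3). For $x<0$ this limit is zero. Dominated convergence in (A.4) gives $\mathcal E(q_h)/\varepsilon^2\to Af(\theta)I(h)$.

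*Step 3 (limits of arbitrary rules).* Take $\varepsilon_n\downarrow0$ and rules $q_n\in\mathcal L_{\Lambda_c-\varepsilon_n}$ such that $\mathcal E(q_n)/(Af(\theta)\varepsilon_n^2)\to E<\infty$. We must show that $E\ge K$.

Let $r_n(x)$ be the report of type $\theta+\varepsilon_nx$. By A.1 and Helly's selection theorem, pass to a subsequence on which $r_n\to\hat r$ pointwise, with $\hat r$ non-decreasing, and $U_n(\theta)\to u_0\ge0$. Then $V_n(x)\to v(x):=\int_0^xg(\hat r)$. By (A.3), the approval probabilities converge to $u_0+C(\hat r(x))\le1$. Fatou's lemma in (A.4) gives
$$E\ge\int_{-\infty}^0|x|\big(u_0+C(\hat r)\big)dx+\int_0^\infty x\big(1-u_0-C(\hat r)\big)dx .$$
Finiteness forces $u_0=0$, $\hat r(-\infty)=\theta$ and $\hat r(+\infty)=r_0$. Hence $\theta\le\hat r\le r_0$ and, by (A.2),
$$E\ge\int_0^\infty x\big(1-C(\hat r)\big)dx\ge\frac1{g_0}\int_0^\infty x\,(g_0-v')\,dx .\tag{A.7}$$
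Define $h<\infty$ by $s_0h=\int_0^\infty(g_0-v')$. For $x\ge0$ we then have $v(x)\ge\max\{0,\ xg_0-s_0h\}$.

*Step 4 (the slope budget gives $v\ge v_h$).* Fix an anchor $a$, a number $x'\ge0$, and $x>0$ with $\hat r(x)>a$. Write $r_n=r_n(x)$ and $Y_n=xg(r_n)-V_n(x)$. Then $\lim Y_n\le xg_0-v(x)\le s_0h$.

For large $n$ the budget gives $q_n(r_n)-q_n(a)\le(\Lambda_c-\varepsilon_n)(r_n-a)$. Evaluate $q_n(r_n)$ by (A.3) at $x$, and bound $q_n(a)$ by (A.3) at $x'$. Since $N(a)=0$, the result is
$$x'g(a)-V_n(x')+r_n-a\le Y_n-N(r_n)/\varepsilon_n .$$

If $r_n\le r_0$, then $-N(r_n)\le0$. If $r_n>r_0$, then $q_n\le1$, $U_n(\theta)\ge0$ and (A.3) give $C(r_n)-1\le\varepsilon_nY_n$. In that case $r_n-r_0\le\varepsilon_n(h+o(1))$, so $-N(r_n)/\varepsilon_n\le(\Lambda_c-s_0)h+o(1)$. In both cases the right side is at most $\Lambda_ch+o(1)$.

Let $n\to\infty$ and then $x\to\infty$ to obtain
$$v(x')\ge x'g(a)+r_0-a-\Lambda_ch .$$
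Taking $x'=0$ gives $h\ge h_0$. Together with Step 3, we get $v\ge v_h$ on $[0,\infty)$.

*Step 5 (comparison).* Put $\Delta=v-v_h\ge0$ and $\psi(x)=x(\hat r(x)-\theta)$, which is non-decreasing on $[0,\infty)$. Convexity of $C$ in $g$ gives $C(r_h)-C(\hat r)\ge-(\hat r-\theta)\Delta'$ almost everywhere. Integrating by parts,
$$\int_0^Xx\big(C(r_h)-C(\hat r)\big)dx\ge-\psi(X)\Delta(X)+\int_0^X\Delta\,d\psi\ge-mX\Delta(X).$$
Now $\Delta(X)\le v(X)-Xg_0+s_0h=\int_X^\infty(g_0-v')$, so $X\Delta(X)\to0$ by (A.7). Hence $E\ge I(h)\ge K$. With Step 2, this proves the asymptotic formula.

*Step 6 (one anchor).* The middle line in $v_h$ meets the other two at
$$x_0=\frac{\Lambda_ch-(r_0-a)}{g(a)},\qquad x_1=\frac{r_0-a-(\Lambda_c-s_0)h}{g_0-g(a)} .$$
As $h$ increases from $h_0$, the pair $(x_0,x_1)$ traverses the segment
$$j_0x_0+j_1x_1=s_0(r_0-a),\qquad0\le x_0\le x_1 .$$
Along it, $I=\frac12[\alpha x_0^2+(1-\alpha)x_1^2]$. Past its end, $I=\frac12(s_0h/g_0)^2$, which increases in $h$.

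On the full line, the quadratic is least at the point proportional to $(j_0/\alpha,\ j_1/(1-\alpha))$. If that point violates $x_0\le x_1$, the minimum on the segment is at $x_0=x_1$. These two cases give the stated values of $Z$. ∎

### A.7 Lemma 4.3

Let $p_-<\theta$ solve $L(p_-)=\lambda$, and apply Lemma A.1 on $[p_-,\theta]$. There $\pi(t,\bar t)=\lambda(t-\theta)_+$, so
$$\mathcal E(q)\ge-\int_{p_-}^\theta w\tau=\lambda U(\theta)-\int_0^1\kappa(t)\big[\pi(t,T(t))-\lambda(t-\theta)_+\big]dt .$$
For $t\le p_-$ the bracket is non-positive. For $t\ge r_0$ it is zero: we have $r(p)\le r(\theta)\le r_0$ for $p\le\theta$, so $T(t)=\theta$.

For the remaining $t$, write $T(t)=\theta-y$ and put $a_0=A\min f$. Then $a_0y^2/2\le L(\theta-y)\le\lambda$, so the bracket is at most $\lambda y\le\sqrt{2/a_0}\,\lambda^{3/2}$. If $u=t-\theta>0$, the bracket also satisfies
$$\lambda y-(u+y)L(\theta-y)\le\lambda y-\tfrac12a_0uy^2\le\frac{\lambda^2}{2a_0u}.$$
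Use the first bound on $[p_-,\theta+\sqrt\lambda]$, which has length $O(\sqrt\lambda)$, and the second on $[\theta+\sqrt\lambda,r_0]$. Since $\kappa$ is bounded on $[\theta/2,r_0]$, the integral is at most $O(\lambda^2\ln(1/\lambda))$, uniformly in $q$. ∎

### A.8 Theorem 4.2

*Assume* the hypotheses of the theorem. Then $\Lambda_c=s_0=\kappa_0m$, $s'(r_0)\ge0$ and $N(r_0-y)\sim cy^{k+1}/(k+1)$. As there is no anchor, $N(r_0-y)\ge c'y^{k+1}$ on $[0,m]$ for some $c'>0$. For $x>0$ put
$$z(x)=\big((1-\kappa_0x)_+/c\big)^{1/k}.$$
*Prove* that both $\mathcal E(q_0)$ and $\delta_\Lambda$ are asymptotic to
$$Af(\theta)\Lambda_c\,\varepsilon^{2+1/k}\int_0^{1/\kappa_0}x\,z(x)\,dx=\frac{Af(\theta)\Lambda_c}{c^{1/k}\kappa_0^2}\,\frac{k^2}{(k+1)(2k+1)}\,\varepsilon^{2+1/k}.\tag{A.8}$$
This is the stated expression, since $\varepsilon=\Lambda_c\zeta$ and $\Lambda_c/\kappa_0=m$.

*Step 1 (false approvals under $q_0$).* For $x<0$, the payoff (A.5) at $r=r_0-y\in J$ is at most
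$$-c'y^{k+1}+\varepsilon y-\varepsilon|x|\underline g\le O(\varepsilon^{1+1/k})-\varepsilon|x|\underline g .$$
So only types with $|x|=O(\varepsilon^{1/k})$ can be falsely approved. By (A.4) they cost $O(\varepsilon^{2+2/k})$, which is negligible.

*Step 2 (false rejections under $q_0$).* By (A.6), only $0<x\le\bar x$ matters. Such a type has a positive payoff at $r_0$, so it reports some $r_0-y\in J$, and $1-\tau=\Lambda y$. The number $y$ maximizes
$$-N(r_0-y)+\varepsilon y-\varepsilon x\big(g_0-g(r_0-y)\big),$$
which vanishes at $y=0$. Hence $c'y^k\le\varepsilon$.

Put $y=\varepsilon^{1/k}z$ and divide the objective by $\varepsilon^{1+1/k}$. It converges, uniformly for bounded $z$, to $-cz^{k+1}/(k+1)+(1-\kappa_0x)z$. The unique maximizer of this limit on $z\ge0$ is $z(x)$. Thus $(1-\tau)/\varepsilon^{1/k}$ is uniformly bounded and converges to $\Lambda_cz(x)$. By (A.4) and Step 1, $\mathcal E(q_0)$ is asymptotic to (A.8).

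*Step 3 (good rules leave little rent).* For the lower bound it suffices to consider rules $q\in\mathcal L_\Lambda$ with $\mathcal E(q)=O(\varepsilon^{2+1/k})$. Lemma 4.3 with $\lambda=\varepsilon^{3/2}$ gives
$$U(\theta)=O(\varepsilon^{1/2+1/k})+O\big(\varepsilon^{3/2}\ln(1/\varepsilon)\big)=o(\varepsilon^{1/k}),$$
since $k\ge1$. Also $\int_0^\theta|w|q\le\mathcal E(q)\to0$ by Lemma 2.2. The rules are uniformly Lipschitz, so $\sup_{[0,\theta]}q\to0$.

*Step 4 (types stop short).* Fix $0<x<1/\kappa_0$ and $0<z<z(x)$, and let $r$ be the report of $p=\theta+\varepsilon x$. Since $D(p,r)\le1$, we have $r\le r_0+O(\varepsilon)$.

Suppose $r\ge r_0-z\varepsilon^{1/k}$. Then $s(r)\ge\Lambda_c-(cz^k+o(1))\varepsilon$. To the left of $r_0$ this is the contact hypothesis, and to the right it follows from $s'(r_0)\ge0$. Since $cz^k+\kappa_0x<1$, for small $\varepsilon$ we get
$$\partial_rD(p,r)=s(r)-\varepsilon x\kappa(r)\ge\Lambda_c-\varepsilon\big(cz^k+\kappa_0x+o(1)\big)>\Lambda .$$
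A slightly lower report would then be strictly better, a contradiction. So $r<r_0-z\varepsilon^{1/k}$.

*Step 5 (lower bound).* If $r\ge\theta$, then by Steps 3 and 4,
$$\tau(p)=q(r)\le U(\theta)+C(r)\le1-(\Lambda_cz+o(1))\varepsilon^{1/k}.$$
If $r<\theta$, then $\tau(p)\le\sup_{[0,\theta]}q\to0$, and the same bound holds. Letting $z\uparrow z(x)$ gives $\liminf\,(1-\tau(p))/\varepsilon^{1/k}\ge\Lambda_cz(x)$. Fatou's lemma in (A.4) now shows that $\mathcal E(q)$ is at least $1-o(1)$ times (A.8). ∎
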